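# WAIT: Sharp Recoverability under Nonstationary Missingness Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Correcting an incomplete time series for causal discovery calls for the distribution of the complete data. The recoverability theorem of CANMI expresses this distribution through the observed law at each time, and assumes that all nonstationarity is smooth. We remove the smoothness assumption and determine how much nonstationarity can be tolerated when only one record per time point is available. Let $u_i$ bound the average change per step of the law of variable $i$ given the other variables, and let $v_i$ bound that of its missingness mechanism. For categorical data, every missingness graph in the class considered by CANMI, and all $u,v$, the minimax error from $N$ records is of order
$$N^{-1/2}+\max_i\min(u_i,v_i)+\max_{\mathcal C}\min_{i\in\mathcal C}v_i .$$
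Here $\mathcal C$ ranges over the cycles of variables in which each variable affects the missingness of the next. The rate is attained by WAIT, a **WA**iting-time estimator for **I**ncomplete **T**ime series, even when mechanisms jump or react to unobserved past values. We also prove faster rates for independent records, and necessary and sufficient conditions for recovering continuous distributions and, under stationary causal mechanisms, the causal skeleton.

## 1 Introduction

Constraint-based causal discovery reads a graph from conditional independence (CI) relations (Spirtes et al., 2000). Values that are missing not at random distort these relations. When no variable causes its own missingness and the missingness indicators do not interact, inverse probability weighting removes the distortion (Mohan et al., 2013; Tu et al., 2019).

In a time series, the missingness mechanisms may themselves change. The paper that introduced CANMI (Anonymous) addresses this by assuming that all hidden influences are smooth functions of time. Its Theorem 1 recovers the data distribution by adding the time index to the parents of every indicator.

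That formula takes the observed law at each time as given, whereas a time series supplies one draw from each of these laws. Some restriction on change is therefore needed, but the formula does not say which mechanisms must be restricted, or by how much. Smoothness of all of them excludes ordinary events, such as a replaced sensor, a burst of outages, or a test that is skipped because of yesterday's result. This leads to our question: *which mechanisms may change, and how fast, before the data distribution can no longer be recovered?*

Table 1: Settings and guarantees covered by each paper.

| | MVPC | CD-NOD | CANMI | WAIT |
|---|---|---|---|---|
| Missing not at random | ✓ | ✗ | ✓ | ✓ |
| Changing causal mechanisms | ✗ | ✓ | ✓ | ✓ |
| Changing missingness mechanisms | ✗ | ✗ | ✓ | ✓ |
| Abrupt or history-dependent missingness | ✗ | ✗ | ✗ | ✓ |
| Necessary and sufficient limit on nonstationarity | ✗ | ✗ | ✗ | ✓ |
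| Matching finite-sample bounds | ✗ | ✗ | ✗ | ✓ |

There are exactly two obstructions. The first is a variable whose conditional law and whose own missingness both change quickly. The second is a cycle of quickly changing missingness mechanisms. When neither is present, we write the data distribution as one observable probability times slowly changing ratios. We estimate this product by counting events during successive waiting times, so no mechanism is ever fitted.

**Contributions.**

- We determine the minimax rate of recovery for every graph and every assignment of variation budgets, with no logarithmic gap (Theorem 1). This replaces the smoothness assumption of CANMI by a necessary and sufficient condition.
- For independent records, we show that running the estimator in both time directions makes the effect of nonstationarity second order (Theorem 2).
- We extend the criterion to continuous variables (Theorem 3) and to causal discovery (Theorem 4).

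Table 1 compares the guarantees. Appendix B discusses earlier work and the ideas we take from it.

**Outline.** Section 2 sets up the model. Section 3 states the results and the algorithm, Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix D.

## 2 Preliminaries

**Notation.** Let $[d]=\{1,\dots,d\}$. The vector $\boldsymbol V=(X_1,\dots,X_d)$ takes values in $\mathcal X=\prod_i\mathcal X_i$, where $2\le|\mathcal X_i|<\infty$ except in Theorem 3. We write $x_A$ for a subvector and $x_{-i}$ for $x_{[d]\setminus\{i\}}$. Unless stated otherwise, the constants $c,C>0$ depend only on $\mathcal X$ and on the constant $\varepsilon$ below. A maximum over an empty set is zero.

### 2.1 Causal Bayesian Network

A law $P$ is Markov to a directed acyclic graph (DAG) $\mathcal G$ if it is the product of its causal mechanisms $P(X_i\mid\mathrm{Pa}(X_i))$. The conditional $P(x_i\mid x_{-i})$ then depends only on the mechanisms of $X_i$ and of its children. We measure nonstationarity through these conditionals because they are defined without knowledge of $\mathcal G$.

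### 2.2 Missingness Graph

The indicator $R_i$ equals $0$ when $X_i$ is observed and $1$ otherwise. The *record* $O_t$ consists of $\boldsymbol R_t$ and the observed coordinates of $\boldsymbol V_t$.

Let $\mathrm{pa}(i)\subseteq[d]$ index the variables that are allowed to affect $R_i$. We summarize these sets by the directed graph $H$ on $[d]$ that has an edge $j\to i$ when $j\in\mathrm{pa}(i)$. Although the missingness graph is acyclic, $H$ can have cycles. For example, $X_1\to R_2$ and $X_2\to R_1$ give a cycle of length two. If the parents are unknown, one takes $H$ to be complete.

### 2.3 Assumptions

**Assumption 1** (Sequential generation). *The process $(\boldsymbol V_t,\boldsymbol R_t)_{t\le N}$ is adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_{t-1}$, the vector $\boldsymbol V_t$ has law $P_t$. Given also $\boldsymbol V_t=x$, the indicators are independent, and $R_{i,t}=0$ with probability $\pi_{i,t}(x)$.*

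**Assumption 2** (No contemporaneous self-masking). *The function $\pi_{i,t}$ depends on $x$ only through $x_{\mathrm{pa}(i)}$, and $i\notin\mathrm{pa}(i)$.*

**Assumption 3** (Positivity). *For a fixed $0<\varepsilon\le1/(2|\mathcal X|)$, we have $P_t\ge\varepsilon$ and $\pi_{i,t}\ge\varepsilon$.*

The mechanisms $P_t$ and $\pi_{i,t}$ are $\mathcal F_{t-1}$-measurable. They may depend on latent factors and on the whole past, observed or not. When they are deterministic, the records are independent. We write $Q_t$ for the law of $O_t$ given $\mathcal F_{t-1}$.

## 3 Proposed Method: WAIT

### 3.1 Problem Definition

Fix *budgets* $u,v\in[0,1]^d$ and $q\in\{1,2\}$. The class $\mathcal M_q(u,v)$ consists of the processes satisfying Assumptions 1–3 for which there are deterministic numbers $\delta^X_{i,t},\delta^R_{i,t}$ such that, almost surely,
$$\max_x|P_t(x_i\mid x_{-i})-P_{t-1}(x_i\mid x_{-i})|\le\delta^X_{i,t},\qquad\max_x|\pi_{i,t}(x)-\pi_{i,t-1}(x)|\le\delta^R_{i,t},$$
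and
$$\frac1N\sum_{t=2}^N(\delta^X_{i,t})^q\le u_i^q,\qquad\frac1N\sum_{t=2}^N(\delta^R_{i,t})^q\le v_i^q .$$
The numbers $\delta$ are unknown. A budget of $0$ means stationarity, and a budget of $1$ imposes no restriction. A fully observed variable has $v_i=0$.

Put $F_n=N^{-1}\sum_{t\le n}P_t$. With deterministic mechanisms and a uniform time index $T$, we have $F_n(x)=P(\boldsymbol V=x,\,T\le n)$. Thus $F_N$ is the data distribution $P(\boldsymbol V)$, and the whole sequence describes $P(\boldsymbol V,T)$. Our main object is the minimax risk
$$\mathfrak R_1=\inf_{\widehat F}\ \sup_{\mathcal M_1(u,v)}\mathbb E\|\widehat F(O_1,\dots,O_N)-F_N\|_1 .$$
We define $\mathfrak R_2$ in the same way, over the members of $\mathcal M_2(u,v)$ with deterministic mechanisms. Finally, let
$$\lambda=\max\Big\{\max_i\min(u_i,v_i),\ \ \max_{\mathcal C}\min_{i\in\mathcal C}v_i\Big\},\tag{1}$$
where $\mathcal C$ ranges over the directed cycles of $H$.

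### 3.2 Theoretical Analysis

We start with a formula that inverts only some of the missingness mechanisms. Let $W\subseteq[d]$ meet every directed cycle of $H$. List $S=[d]\setminus W$ as $k_1,\dots,k_p$ so that all edges within $S$ point forward. Put $W_l=W\cup\{k_1,\dots,k_l\}$, with $W_0=W$.

Fix $x\in\mathcal X$ and write $E_A=\{\boldsymbol R_A=\boldsymbol0,\ X_A=x_A\}$. To each variable we attach two events, both of which can be read from a record:
$$\begin{aligned}i\in W:&\quad A_i=E_{\mathrm{pa}(i)},&&B_i=E_{\mathrm{pa}(i)}\cap\{R_i=0\},\\ i=k_l:&\quad A_i=E_{W_l},&&B_i=E_{W_{l-1}}\cap\{R_i=0\}.\end{aligned}\tag{2}$$
Let $r_{i,t}=Q_t(A_i)/Q_t(B_i)$.

**Proposition 1.** *Under Assumptions 1–3,*
$$P_t(x)=Q_t(E_W)\prod_{i=1}^dr_{i,t}.\tag{3}$$

For $W=[d]$, this is the formula of CANMI read at a fixed time. The next result explains why other choices of $W$ are useful.

**Proposition 2.** *Under Assumptions 1–3, we have $Q_t(B_i)\ge\varepsilon^{d+1}$ and $r_{i,t}\le1/\varepsilon$. Moreover,*
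$$|r_{i,t}-r_{i,t-1}|\le4\varepsilon^{-2}\Delta_t,\qquad\text{where }\ \Delta_t=\sum_{j\in S}\delta^X_{j,t}+\sum_{j\in W}\delta^R_{j,t}.$$

Each variable enters $\Delta_t$ through only one of its two budgets. The factor $Q_t(E_W)$ may change arbitrarily, which is harmless because the single record $O_t$ estimates it without bias.

**Theorem 1** (Sharp recoverability of the data distribution). *For every $H$, every $u,v\in[0,1]^d$ and every $N$,*
$$c\,(N^{-1/2}+\lambda)\ \le\ \mathfrak R_1\ \le\ C\,(N^{-1/2}+\lambda).$$
*With $W=\{i:v_i\le\lambda\}$, Algorithm 1 satisfies the stronger bound*
$$\mathbb E\max_{n\le N}\|\widehat F_n-F_n\|_1\le C\,(N^{-1/2}+\lambda).$$
*The lower bound holds already for deterministic mechanisms. In particular, if the budgets depend on $N$, uniformly consistent recovery is possible if and only if $\lambda\to0$.*

For independent records, small changes cost much less. Let $\rho$ be the largest of the $2d$ budgets. Let $\lambda_2$ be the largest of the numbers $u_iv_i$ and, over all directed cycles $\mathcal C$, the products of the two smallest $v_i$ on $\mathcal C$.

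**Theorem 2** (Second-order recoverability). *For every $H$, $u$, $v$ and $N$,*
$$c\,(N^{-1/2}+\lambda_2)\ \le\ \mathfrak R_2\ \le\ C\,(N^{-1/2}+\lambda\rho).$$
*The two-sided version of Algorithm 1 attains the upper bound. We have $\lambda_2=\lambda\rho$, so that the rate is exact, in each of the following cases:*

1. *$H$ is arbitrary and all nonzero budgets are equal.*
2. *$H$ is complete, $u_1=\dots=u_d$, and $v$ is arbitrary.*

We turn to continuous data. Let $\mathcal X=[0,1]^d$, and fix $L\ge1$ and $0<\varepsilon\le1/4$. Let $P_t$ denote a density, and require $P_t$ and $\pi_{i,t}$ to be at least $\varepsilon$ and $L$-Lipschitz in $x$ for the $\ell^1$ distance. Define the budgets as before, using conditional densities and truncating each increment at $1$.

**Theorem 3** (Continuous variables). *In this model, $\mathfrak R_1\to0$ as $N\to\infty$ if and only if $\lambda\to0$.*

### 3.3 Algorithm

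For identically distributed independent records, the number of occurrences of $A$ up to and including the first occurrence of $B$ has mean $Q(A)/Q(B)$. WAIT multiplies such counts, taken over consecutive stretches of the series.

---

**Algorithm 1** WAIT

**Input:** Records $O_1,\dots,O_N$, the graph $H$, and a set $W$ meeting all its directed cycles

**Output:** Estimates $\widehat F_n(x)$ for $n\le N$ and $x\in\mathcal X$

1. Order $S$ and, for each $x$, form the events (2).
2. At each time $t$, start a *run* with weight $\mathbf 1\{O_t\in E_W\}$.
3. Starting with $O_{t+1}$, take the run through stages $i=1,\dots,d$. Stage $i$ reads new records up to and including the first one in $B_i$. It then multiplies the weight by the number of those records that lie in $A_i$.
4. Let $N\widehat F_n(x)$ be the total weight of the runs that have finished by time $n$.
5. For the two-sided version, repeat on the reversed series and average the two values of $\widehat F_N$.

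---

The algorithm has no bandwidth, and it uses the budgets only through $W$. It also estimates polynomials in $P_t$, which gives CI tests conditional on time. For distinct $i,j$ and $Z\subseteq[d]\setminus\{i,j\}$, define
$$\kappa_{ij\mid Z}=\frac1N\sum_t\sum_{x_i,x_j,x_Z}\big(P_t(x_i,x_j,x_Z)P_t(x_Z)-P_t(x_i,x_Z)P_t(x_j,x_Z)\big)^2 .$$

**Theorem 4** (Soundness and its limit).

*(a) Consider a process in $\mathcal M_1(u,v)$. Suppose that, almost surely, every $P_t$ is Markov to a DAG $\mathcal G$, and $\kappa_{ij\mid Z}\ge2\tau>0$ whenever $i,j$ are d-connected given $Z$. Run the PC algorithm, accepting independence when the waiting-time estimate of $\kappa_{ij\mid Z}$ is below $\tau$. It returns the Markov equivalence class of $\mathcal G$ with probability at least*
$$1-C\tau^{-1}\big(N^{-1/2}+\lambda+\max_iu_i\big).$$

*(b) For each directed cycle $\mathcal C$ of $H$ and each $\lambda_0\in(0,1]$, there are two stationary laws, faithful to DAGs with different skeletons, with the following property. For every $N$ and every $v$ with $\min_{i\in\mathcal C}v_i\ge\lambda_0$, every procedure returns a wrong skeleton with probability at least $3/8$ under one of these laws and some deterministic missingness mechanisms within the budgets.*

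*Consequently, when $u=0$, the skeleton of every faithful law can be recovered consistently, uniformly over the missingness mechanisms, if and only if $\lambda\to0$.*

## 4 Examples

**No structural knowledge.** Take $H$ complete and $W=[d]$. Theorem 1 with $u_i=1$ gives error $O(N^{-1/2}+\max_iv_i)$ however the causal mechanisms change. Each missingness mechanism may jump $\sqrt N$ times at no cost in rate.

**Acyclic missingness.** Suppose that $H$ is acyclic and the causal mechanisms are stationary. Then $\lambda=0$. The distribution is recovered at rate $N^{-1/2}$, and a faithful skeleton is recovered consistently, even if every missingness mechanism changes at every step in response to the past.

**A ring of sensors.** Let $X_1\to R_2$, $X_2\to R_3$ and $X_3\to R_1$, with stationary causal mechanisms. The rate is $N^{-1/2}+\min(v_1,v_2,v_3)$. One slowly changing sensor is necessary and sufficient.

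**Hölder drift.** Suppose the mechanisms are deterministic and $\alpha$-Hölder in $t/N$, with $0<\alpha\le1$. Theorem 2 gives error $O(N^{-1/2}+N^{-2\alpha})$, which is the parametric rate for $\alpha\ge1/4$. If a variable and its own missingness may both drift, Lemma 3 with $n=N$ and $a,b\asymp N^{-\alpha}$ shows that this rate is optimal.

## 5 Conclusion

Recovery under nonstationary missingness does not require smooth mechanisms. It requires that, for each variable, either its conditional law or its missingness changes slowly on average, and that each cycle of $H$ contains a slowly changing missingness mechanism. For categorical data, the worst violation of these two conditions determines the minimax error.

# Appendix

## A Notation and Terminology

A law is *faithful* to a DAG if its CI relations are exactly the d-separations of the DAG. We write $\mu$ for the uniform law on $\mathcal X$. For each $i$, fix a function $\chi_i$ on $\mathcal X_i$ that equals $1$ at one value, $-1$ at another, and $0$ elsewhere. Put $\chi_A(x)=\prod_{i\in A}\chi_i(x_i)$.

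By inclusion–exclusion, the law of a record is determined by the probabilities
$$Q_t(E_A)=\sum_{y:\,y_A=x_A}P_t(y)\prod_{i\in A}\pi_{i,t}(y),\qquad A\subseteq[d],\ x\in\mathcal X.\tag{4}$$

## B Related Work

The closest work is CANMI. It combines the weighting correction of MVPC (Tu et al., 2019) with the use of time as a surrogate variable in CD-NOD (Huang et al., 2020). Other approaches to incomplete data use additive noise (Qiao et al., 2024) or heteroscedastic temporal models (Rahmani & Frossard, 2026).

Identification from a single observed law is well developed. Mohan et al. (2013) give the weighting formula and ordered factorizations, and Zhou et al. (2010) study related sequential models. Proposition 1 combines these two devices. Mohan & Pearl (2014) and Tian (2016) allow latent variables, Nabi et al. (2020) characterize identification of the full law, and Guo & Nabi (2026) develop weighting estimators.

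Unrestricted change acts like a latent confounder. Our first obstruction is thus a quantitative form of the known failure of recovery when a variable and its indicator are confounded (Mohan & Pearl, 2014). A cycle of length two resembles the criss-cross structure (Nabi & Bhattacharya, 2023; Karvanen, 2026). These identification results do not bound the error in terms of the amount of change. To our knowledge, the criterion (1) and its rate are new.

Several statistical ideas are borrowed. Variation budgets come from Besbes et al. (2015). Waiting-time estimation goes back to inverse sampling (Haldane, 1945) and is used for inverse weights in geometric resampling (Neu & Bartók, 2016), where the draws come from a fixed law. Random-sign lower bounds, product-form errors and the exponent $1/4$ are familiar from functional estimation (Wang et al., 2008; Robins et al., 2009). Waudby-Smith et al. (2021) estimate time-averaged treatment effects under conditions on fitted nuisance functions.

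## C Intuitive Descriptions of Assumptions

Assumptions 1 and 2 retain, at each time, the product form of the missingness model on which the formula of CANMI rests. They allow $X_i$ to affect its own missingness at later times. A latent factor acting at time $t$ is covered by including it in $\mathcal F_{t-1}$. Assumption 3 is a uniform version of the positivity needed for inverse weighting.

When the mechanisms are random, so is $F_N$. The differences $\mathbf 1\{\boldsymbol V_t=x\}-P_t(x)$ are bounded martingale increments, so $F_N$ is within $CN^{-1/2}$ in mean of the empirical law of the complete data. The upper bound of Theorem 1 therefore applies to that empirical law too.

## D Proofs

### D.1 The recovery formula

**Proof of Proposition 1.** Let $\widetilde P_t(y)=P_t(y)\prod_{j\in W}\pi_{j,t}(y)$, and write $\widetilde P_t(x_A)$ for its marginals. By the ordering of $S$, we have $\mathrm{pa}(k_h)\subseteq W_{l-1}$ for all $h\le l$. Hence, for $i=k_l$,
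$$Q_t(A_i)=\widetilde P_t(x_{W_l})\prod_{h\le l}\pi_{k_h,t}(x),\qquad Q_t(B_i)=\widetilde P_t(x_{W_{l-1}})\prod_{h\le l}\pi_{k_h,t}(x).$$
It follows that
$$r_{k_l,t}=\widetilde P_t(x_{W_l})/\widetilde P_t(x_{W_{l-1}}).\tag{5}$$
Since $Q_t(E_W)=\widetilde P_t(x_W)$, the product $Q_t(E_W)\prod_{i\in S}r_{i,t}$ telescopes to $\widetilde P_t(x)$.

For $i\in W$, the event $A_i$ fixes every argument of $\pi_{i,t}$ and does not involve $R_i$. So $Q_t(B_i)=\pi_{i,t}(x)Q_t(A_i)$, and $r_{i,t}=1/\pi_{i,t}(x)$. This gives (3). ∎

**Proof of Proposition 2.** Each $B_i$ contains $E_{[d]}$, which has probability at least $\varepsilon^{d+1}$. The expressions just obtained show that $r_{i,t}\le1/\varepsilon$.

Say that a positive quantity *moves by* $\eta$ if its logarithm changes by at most $\eta$ between times $t-1$ and $t$. Movements add under products and quotients. A sum of terms that each move by $\eta$ also moves by $\eta$. By positivity, $\pi_{j,t}(y)$ moves by $\delta^R_{j,t}/\varepsilon$, and $P_t(y_j\mid y_{-j})$ moves by $\delta^X_{j,t}/\varepsilon$.

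Suppose $y_W=x_W$. As in Brook (1964), pass from $x$ to $y$ one coordinate at a time. This writes $P_t(y)/P_t(x)$ as a product, over $j\in S$, of a quotient of two conditionals of $X_j$. Therefore $\widetilde P_t(y)/P_t(x)$ moves by $2\Delta_t/\varepsilon$.

Dividing the numerator and denominator of (5) by $P_t(x)$ shows that $r_{k_l,t}$ moves by $4\Delta_t/\varepsilon$. The same holds for $r_{i,t}=1/\pi_{i,t}(x)$ with $i\in W$. Since $r_{i,t}\le1/\varepsilon$, the claim follows. ∎

Changing all $d$ coordinates in the identity $1/P_t(x)=\sum_yP_t(y)/P_t(x)$ gives, in the same way,
$$\|P_t-P_{t-1}\|_1\le C\sum_j\delta^X_{j,t},\qquad\text{and hence}\qquad\|Q_t-Q_{t-1}\|_1\le C\sum_j(\delta^X_{j,t}+\delta^R_{j,t}).\tag{6}$$

### D.2 Waiting times under drift

We analyze runs as in Algorithm 1, for an arbitrary starting event $E$ and $m$ arbitrary pairs of events $(A_j,B_j)$. Assume $Q_t(B_j)\ge\beta$ for all $j,t$, where $0<\beta\le1/2$. Let $r_t\in[0,K]^m$, with $K\ge1$, be $\mathcal F_{t-1}$-measurable, and assume $\|r_t-r_{t-1}\|_\infty\le\delta_t$ for deterministic $\delta_t$.

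Let $Y_n$ be the total weight of the runs finished by time $n$, and let $g_t=Q_t(E)\prod_jr_{j,t}$. In the next two lemmas, $C$ depends only on $m,K,\beta$.

**Lemma 1.** *If $Q_t(A_j)=r_{j,t}Q_t(B_j)$ for all $j,t$, then*
$$\mathbb E\max_{n\le N}\Big|Y_n-\sum_{t\le n}g_t\Big|\le C\Big(\sqrt N+\sum_{t=2}^N\delta_t\Big).$$
*If the hypothesis holds with $\le$ in place of equality, the bound holds for the positive part of the difference. If it holds with $\ge$, the bound holds for the negative part.*

*Proof.* **The value of a run.** Consider a run that has read the word $o=(o_1,\dots,o_h)$, whose first letter is its starting record. Let $w$ be its current weight. If it has finished, set $\Psi(o;r)=w$. If it is in stage $j$ and has counted $z$ occurrences of $A_j$ in that stage, set
$$\Psi(o;r)=w\,(z+r_j)\prod_{l>j}r_l .$$
Every count is at most $h$. Hence $0\le\Psi\le(h+K)^m$, and $\Psi$ is $m(h+K)^m$-Lipschitz in $r$ for the maximum norm. For a finished run, $\Psi$ depends neither on $r$ nor on further records.

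**Tails.** The probability that a run is unfinished after $h$ records is at most
$$p_h=mh^m(1-\beta)^{h-m-1}.\tag{7}$$
Indeed, fewer than $m$ stages have ended, so there are at most $mh^m$ choices for the set of their ending positions. Each choice determines the stage at every position. It also requires at least $h-m$ records to avoid a specified $B_j$, and each does so with conditional probability at most $1-\beta$. The exponent in (7) has one unit to spare. So (7) also holds for independent records when one of them is replaced by a fixed value.

Put $\omega_h=m(h+1+K)^m\sqrt{p_h}$. This sequence decays exponentially.

**Decomposition.** For $s\ge t$, let $\Psi_{t,s}(r)=\Psi(O_t,\dots,O_s;r)$. Also let $\Psi_{t,t-1}(r)=Q_t(E)\prod_jr_j$. Define
$$D_s=\sum_{t\le s}\big[\Psi_{t,s}(r_s)-\Psi_{t,s-1}(r_s)\big],\qquad G_s=\sum_{t<s}\big[\Psi_{t,s-1}(r_s)-\Psi_{t,s-1}(r_{s-1})\big].$$
Let $U_n$ be the sum of $\Psi_{t,n}(r_n)$ over the runs $t\le n$ that are unfinished at time $n$. Telescoping along each run gives
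$$Y_n-\sum_{t\le n}g_t=\sum_{s\le n}D_s+\sum_{s\le n}G_s-U_n.\tag{8}$$
A run that has finished before time $s$ contributes nothing to $D_s$ or $G_s$. So (7) and the triangle inequality in $L^2$ give
$$\|D_s\|_{L^2}\le K^m+\sum_h\omega_h,\qquad\|G_s\|_{L^2}\le\delta_s\sum_h\omega_h,\qquad\|U_n\|_{L^2}\le\sum_h\omega_h .$$

**The martingale term.** The run that starts at $s$ contributes $(\mathbf 1\{O_s\in E\}-Q_s(E))\prod_jr_{j,s}$ to $D_s$. An earlier run, in stage $j$ with weight $w$, contributes
$$w\,\big(\mathbf 1\{O_s\in A_j\}-r_{j,s}\mathbf 1\{O_s\in B_j\}\big)\prod_{l>j}r_{l,s},$$
whether or not its stage ends at $s$. Thus $\mathbb E[D_s\mid\mathcal F_{s-1}]$ is zero, nonpositive or nonnegative under the three respective hypotheses.

By Doob's inequality, the partial sums of $D_s-\mathbb E[D_s\mid\mathcal F_{s-1}]$ have expected maximum modulus at most $C\sqrt N$. Also $\mathbb E\max_nU_n\le(\sum_n\mathbb EU_n^2)^{1/2}\le C\sqrt N$ and $\sum_s\mathbb E|G_s|\le C\sum_s\delta_s$. Substituting into (8) proves all three claims. ∎

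**Lemma 2.** *Suppose in addition that $Q_t$ and $r_t$ are deterministic, with $Q_t(A_j)=r_{j,t}Q_t(B_j)$. Let $Y'_N$ be the value of $Y_N$ on the reversed series, and let $\gamma_t=\|Q_t-Q_{t-1}\|_1$. Then*
$$\mathbb E\Big|\frac{Y_N+Y'_N}2-\sum_{t\le N}g_t\Big|\le C\big(\sqrt N+\|\delta\|_2\|\gamma\|_2\big).$$

*Proof.* The records are independent, so (8) applies in both directions. In each direction, the $D$ and $U$ terms contribute $O(\sqrt N)$.

Put $\psi_s(o)=\Psi(o;r_s)-\Psi(o;r_{s-1})$. The $G$ terms of the two directions add up to $\sum_{h\ge1}J_h$, where
$$J_h=\sum_{s=h+1}^{N}\psi_s(O_{s-h},\dots,O_{s-1})-\sum_{s=2}^{N-h+1}\psi_s(O_{s+h-1},\dots,O_s).$$
The minus sign arises because a backward run passes from $r_s$ to $r_{s-1}$.

Each summand has $L^2$ norm at most $K\omega_h$. Within either sum, summands whose indices differ by at least $h$ are independent. Hence $\mathbb E|J_h-\mathbb EJ_h|\le2K\omega_h\sqrt{2hN}$.

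It remains to bound $\mathbb EJ_h$. At most $2h$ indices occur in only one of the sums, and they contribute at most $2hK\omega_h$. For any other $s$, we compare the means of the same function $\psi_s$ under two product laws. The laws of corresponding letters differ in $\ell^1$ by at most $\Gamma_{s,h}=\sum_{|t-s|<h}\gamma_t$.

Replace these laws one at a time. With one letter fixed, the mean of $|\psi_s|$ is at most $\omega_h\delta_s$, by the observation following (7). So the two means differ by at most $h\omega_h\delta_s\Gamma_{s,h}$. By Cauchy–Schwarz, $\sum_s\delta_s\Gamma_{s,h}\le2h\|\delta\|_2\|\gamma\|_2$. Therefore
$$\mathbb E|J_h|\le2K\omega_h\sqrt{2hN}+2hK\omega_h+2h^2\omega_h\|\delta\|_2\|\gamma\|_2 .$$
Summing over $h$ completes the proof. ∎

### D.3 The two obstructions

Both constructions put a prior on deterministic mechanisms. Variables outside the obstruction are always observed.

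**Lemma 3** (A variable and its indicator). *Fix $i$, numbers $a,b\in[0,1/4]$, and an integer $0\le n\le N$. Suppose that $(n/N)^{1/q}a\le v_i$ and $2(n/N)^{1/q}b\le u_i$. Then $\mathfrak R_q\ge c\,ab\,n/N$, already for deterministic mechanisms.*

*Proof.* In the null model, $P_t=\mu$ and $\pi_{i,t}=1/2$. In the alternative, draw independent uniform signs $\xi_t$ and, for $t\le n$, set
$$P_t=\mu\,\big(1+b(\xi_t-a)\chi_i\big),\qquad\pi_{i,t}=\tfrac12(1+a\xi_t).$$
After time $n$, use the null mechanisms.

Assumption 3 holds, and the conditionals of the variables other than $X_i$ stay uniform. There are at most $n$ nonzero increments. Each has size at most $2b$ for the conditional of $X_i$ and at most $a$ for $\pi_{i,t}$. So every realization respects the budgets.

Average (4) over $\xi_t$. If $i\notin A$, summing over $y_i$ removes the perturbation. If $i\in A$, the perturbation vanishes because
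$$\mathbb E(1+a\xi_t)=1,\qquad\mathbb E[(1+a\xi_t)(\xi_t-a)]=0.$$
The whole observed series therefore has the same law under the null and under the mixture. In particular, any estimator with finite risk has the same mean under both.

The mean of the target is $\mu$ under the null and $\mu(1-ab(n/N)\chi_i)$ under the mixture. By Jensen's inequality and the triangle inequality, the worst-case risk is at least $\frac12ab(n/N)\|\mu\chi_i\|_1$. ∎

For the second construction, let $\mathcal C$ be a directed cycle of $H$, and let $i^-$ be the predecessor of $i$ on it. Call a law $P\ge3\mu/4$ *$\theta$-admissible*, where $0<\theta\le1$, if there are random functions $\varphi_i:\mathcal X_{i^-}\to[-1,1]$ such that
$$P(x)\ \mathbb E\prod_{i\in\mathcal C}\varphi_i(x_{i^-})=\theta\,\mu(x)\chi_{\mathcal C}(x)\quad\text{for all }x.\tag{9}$$
The uniform law is $1$-admissible, with $\varphi_i=\chi_{i^-}$.

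**Lemma 4** (A cycle). *Let $P$ be $\theta$-admissible. Let $f\in(0,1]$ and $a_i\in(0,1/8]$ satisfy $(8f)^{1/q}a_i\le v_i$ for all $i\in\mathcal C$. Put*
$$P'=P+f\theta\Big(\prod_{i\in\mathcal C}a_i\Big)\mu\chi_{\mathcal C}.$$
*Then every test between $P_t\equiv P$ and $P_t\equiv P'$ errs with probability at least $3/8$ on some member of $\mathcal M_q(0,v)$ with deterministic mechanisms. Hence $\mathfrak R_q\ge\frac3{16}\|P-P'\|_1$.*

*Proof.* The function $P'$ is a law, and $P'\ge\mu/2$. Pair it with $\pi_{i,t}=1/2$ for $i\in\mathcal C$.

Pair $P$ with the following mechanisms, drawn independently at each time. With probability $1-f$, use $\pi_{i,t}=1/2$ on $\mathcal C$. Otherwise call the time *active*. At an active time, draw $(\varphi_i)$ and, independently, a sign vector $(\xi_i)_{i\in\mathcal C}$ that is uniform subject to $\prod_i\xi_i=1$. Then set
$$\pi_{i,t}(x)=\tfrac12\big(1+a_i\xi_i\varphi_i(x_{i^-})\big).$$
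Assumptions 2 and 3 hold. The product of the signs over any nonempty proper subset of $\mathcal C$ has mean zero. Thus (9) gives
$$P(y)\,\mathbb E\prod_{i\in A}\pi_{i,t}(y)=2^{-|A\cap\mathcal C|}\begin{cases}P'(y),&\mathcal C\subseteq A,\\P(y),&\mathcal C\not\subseteq A.\end{cases}$$
When $\mathcal C\not\subseteq A$, the laws $P$ and $P'$ have the same marginal on $A$. By (4), the two constructions therefore give the same law of the observed series.

By Markov's inequality, there are at most $4fN$ active times with probability at least $3/4$. On this event, $\pi_{i,t}$ has at most $8fN$ nonzero increments, each of size at most $a_i$, so the budgets hold. Conditioning the prior on this event changes the law of the data by at most $1/4$ in total variation. The two error probabilities of any test then sum to at least $3/4$, which proves the first claim.

For the second claim, apply the first to the test that picks whichever of $P,P'$ is nearer to a given estimator. ∎

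### D.4 Proofs of the theorems

**Proof of Theorem 1.** *Upper bound.* Let $W=\{i:v_i\le\lambda\}$. By (1), $W$ meets every directed cycle. If $i\notin W$, then $v_i>\lambda\ge\min(u_i,v_i)$, so $u_i\le\lambda$. Hence $\sum_t\Delta_t\le dN\lambda$.

For each $x$, apply Lemma 1 with $E=E_W$, $m=d$, $K=1/\varepsilon$, $\beta=\varepsilon^{d+1}$ and $\delta_t=4\varepsilon^{-2}\Delta_t$. Proposition 2 supplies the hypotheses, and Proposition 1 gives $g_t=P_t(x)$. Divide by $N$ and sum over $x$.

*Lower bound.* Consider complete independent samples from $\mu$ or from $\mu(1+\chi_1/(4\sqrt N))$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/16$. Le Cam's two-point bound gives risk at least $cN^{-1/2}$.

Lemma 3 with $a=b=1/4$ and $n=\lfloor N\min(u_i,v_i)\rfloor$ gives risk at least $c(\min(u_i,v_i)-1/N)$.

For a cycle with $f=\min_{i\in\mathcal C}v_i>0$, Lemma 4 with $P=\mu$ and $a_i=1/8$ gives risk at least $cf$.

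The largest of these bounds is at least $c(N^{-1/2}+\lambda)$. ∎

**Remark** (Change times that depend on the data). Suppose that the $\delta^X_{i,t},\delta^R_{i,t}$ are random and satisfy the budgets with $q=1$ only in expectation. Only the estimate of $G_s$ in Lemma 1 changes. A run that has read $h$ records contributes at most $m(h+K)^m\min(\mathbb E\delta_s,Kp_h)$ to $\mathbb E|G_s|$. For $\lambda>0$, use the first term of the minimum when $h\le C\log(2/\lambda)$ and the second otherwise. The error is then at most $C(N^{-1/2}+\lambda\log^{d+1}(2/\lambda))$. For $\lambda=0$, all $G_s$ vanish. So the criterion $\lambda\to0$ holds for this larger class too.

**Proof of Theorem 2.** With the same $W$, we have $\|\Delta\|_2\le d\sqrt N\lambda$. By (6), $\|\gamma\|_2\le C\sqrt N\rho$. Lemma 2 now gives the upper bound.

The lower bound $cN^{-1/2}$ is as before. Lemma 3 with $n=N$, $a=v_i/4$ and $b=u_i/4$ gives $cu_iv_i$. For a cycle, let $v_j\le v_k$ be its two smallest budgets, and assume $v_j>0$. Apply Lemma 4 with $P=\mu$, $f=v_k^2$, $a_j=v_j/(8v_k)$, and $a_i=1/8$ for $i\ne j$. This gives $cv_jv_k$.

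In case 1, either $\lambda=\lambda_2=0$, or $\lambda=\rho$ and $\lambda_2=\rho^2$. In case 2, every pair of variables forms a cycle. Then $\rho$ and $\lambda$ are the largest and second largest entries of $(u_1,v_1,\dots,v_d)$, and $\lambda_2$ is their product. ∎

**Proof of Theorem 3.** Here constants may depend on $d,\varepsilon,L$.

*Necessity.* Take $\mu\equiv1$ and $\chi_i(x_i)=2x_i-1$. The constructions of Lemma 3, and of Lemma 4 with $P=\mu$, then give $1$-Lipschitz mechanisms bounded below by $1/4$. The proofs use only that $\chi_i$ is nonzero, has mean zero and is bounded by $1$. They apply with integrals in place of sums, and give $\mathfrak R_1\ge c(\lambda-1/N)$.

*Sufficiency.* Divide each coordinate into $M$ equal bins, and identify each cell with its center $y$. Run Algorithm 1 on the binned records, with $W$ as above.

For comparison, define a categorical model by $P^\circ_t(y)\propto P_t(y)$ and $\pi^\circ_{i,t}(y)=\pi_{i,t}(y)$. It satisfies Assumptions 2 and 3 with a positivity constant depending on $M$. Its conditionals are normalized values of the original conditional densities, so its increments are at most $C_M$ times the original ones. Propositions 1 and 2 therefore apply to its ratios $r^\circ_{i,t}$.

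The logarithms of $P_t$ and $\pi_{i,t}$ are $(L/\varepsilon)$-Lipschitz. So there is $\eta\le C/M$ such that the true probability of each binned event $E_W,A_i,B_i$ is within a factor $e^{\eta}$ of its probability in the categorical model. Hence
$$e^{-2\eta}r^\circ_{i,t}\,Q_t(B_i)\ \le\ Q_t(A_i)\ \le\ e^{2\eta}r^\circ_{i,t}\,Q_t(B_i).$$
Apply the two one-sided parts of Lemma 1 with $r_t=e^{\pm2\eta}r^\circ_t$. In both cases, $g_t$ is within a factor $e^{(2d+1)\eta}$ of $P^\circ_t(y)$. Summing over cells gives
$$\mathbb E\sum_y\Big|\widehat F_N(y)-\frac1N\sum_tP^\circ_t(y)\Big|\le\frac CM+C_M\,(N^{-1/2}+\lambda),$$
where $C$ does not depend on $M$.

The histogram with cell masses $P^\circ_t$ is within $C/M$ of $P_t$ in $L^1$. So if $\lambda\to0$, then $\limsup_N\mathfrak R_1\le C/M$ for every $M$. ∎

**Proof of Theorem 4.** *(a)* The summand of $\kappa_{ij\mid Z}$ at time $t$ is a fixed homogeneous polynomial of degree four in the entries of $P_t$. Take $W$ as in Theorem 1, and regard $Q_t(E_W)$ as a ratio whose denominator is the sure event. By (3), each monomial is then a product of $4(d+1)$ ratios.

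By Proposition 2, (4) and (6), each ratio has increments at most $C(\sum_{l}\delta^X_{l,t}+\sum_{l\in W}\delta^R_{l,t})$. Estimate the time average of each monomial by $Y_N/N$, using these ratios as stages and the sure event as the starting event. Combine these estimates linearly to define $\widehat\kappa_{ij\mid Z}$. Lemma 1 gives
$$\mathbb E|\widehat\kappa_{ij\mid Z}-\kappa_{ij\mid Z}|\le C\big(N^{-1/2}+\lambda+\max_lu_l\big).$$
By Markov's inequality and a union bound, all these errors are below $\tau$ with the stated probability. Since d-separation implies $\kappa_{ij\mid Z}=0$, every test is then correct. Given correct answers to its d-separation queries, PC returns the Markov equivalence class (Spirtes et al., 2000).

*(b)* Order the vertices of $\mathcal C$, and call the last two $j,k$. Let $\mathcal G'$ be the complete DAG on $\mathcal C$ in this order, with all other vertices isolated. Let $\mathcal G$ be $\mathcal G'$ without the edge $j\to k$.

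Lebesgue-almost all parameter values of a categorical Bayesian network give a faithful law (Meek, 1995). We can therefore choose $P\ge3\mu/4$ faithful to $\mathcal G$, with the variables outside $\mathcal C$ independent and uniform.

This law is $\theta$-admissible with $\theta=1/(2\prod_{i\in\mathcal C}|\mathcal X_i|)$. To see this, draw $y\sim\mu$ and put $\varphi_i(x_{i^-})=\mathbf 1\{x_{i^-}=y_{i^-}\}$. Then multiply one of these functions by $\mu(y)\chi_{\mathcal C}(y)/(2P(y))$, a number in $[-1,1]$ that depends only on $y_{\mathcal C}$. This gives (9).

Lemma 4 with $q=1$, $f=\lambda_0$ and $a_i=1/8$ supplies a law $P'$ that does not depend on $N$. We check that it is faithful to $\mathcal G'$. The variables outside $\mathcal C$ remain independent and uniform. Every marginal that omits a member of $\mathcal C$ is unchanged, so the only dependence left to check is that of $X_j$ and $X_k$ given the rest of $\mathcal C$.

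Fix a value of the rest at which $\chi_{\mathcal C\setminus\{j,k\}}=1$. Consider the $2\times2$ table of probabilities on which $\chi_j,\chi_k=\pm1$. Under $P$, its entries $p_{\pm\pm}$ have determinant zero. Under $P'$, for some $\zeta>0$, the determinant is
$$(p_{++}+\zeta)(p_{--}+\zeta)-(p_{+-}-\zeta)(p_{-+}-\zeta)=\zeta\,(p_{++}+p_{--}+p_{+-}+p_{-+})>0.$$
So $P'$ is faithful to $\mathcal G'$. An estimator of the skeleton gives a test between $P$ and $P'$, and Lemma 4 proves (b).

Finally, let $u=0$. If $\lambda\to0$, use (a) with $\tau=(N^{-1/2}+\lambda)^{1/2}$. A fixed faithful law satisfies its hypothesis for all large $N$. If $\lambda\not\to0$, one cycle has all its budgets above some $\lambda_0>0$ along a subsequence, and (b) applies. ∎

## E Limitations

The rates concern a fixed finite state space, and we have not optimized the constants, which grow quickly with $d$. For continuous variables we prove the criterion for consistency but no sharp rate. The optimal estimator must be told which mechanisms are slow, through $W$; the choice $W=[d]$ needs no such knowledge but may be suboptimal. The lower bounds treat the causal graph as unknown, so prior knowledge of CI relations could permit faster rates. The bounds of Theorem 2 can differ outside the two listed cases, and we do not determine $\mathfrak R_2$ for all budgets. We report no experiments.
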